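\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{Notation}{Notation}
\newtheorem{Observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TE}{\mathbb{T}}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{A Sharp Lower Bound for the Transfer Entropy of Lagged L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooper and Edgar studied the transfer entropy (TE) to a Poisson process from a time-shifted copy of itself. We ask which L\'evy process makes this quantity smallest. Let $h>0$ be the gap between the present and the part of the future shown by the source. For every L\'evy process in $\R^d$, we prove that discrete time TE per unit time converges in $[0,\infty]$, and we determine when the limiting rate is finite. Finiteness forces the law at time $h$ to have a density on countably many translates of one subspace. Our main result is that a real L\'evy process which is not compound Poisson with drift has rate at least $1/(2h)$, and that equality at a single gap characterizes Brownian motion with drift. No moment or regularity assumption is needed, and there is a version in $\R^d$. For a compound Poisson process of intensity $\lambda$ with $\lambda h\geq1$, the same bound holds up to the factor $1-\log(17\lambda h)/(3\lambda h)$, whatever the jump law. This yields Tao's conjectured monotonicity of discrete entropy for compound Poisson laws.
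\end{abstract}

\section{Introduction}

Transfer entropy (TE) measures how much the history of a source process improves the prediction of a destination process \cite{schreiber}. It has several continuous time versions (\cite{newton,spl,wkp}). Cooper and Edgar \cite{ce} study sums of discrete time TE over a fine grid, with history windows of lengths $s$ and $r$. In their central example the destination $X$ is a Poisson process and the source is $Y_t=X_{t+\epsilon}$. When $r<\epsilon$, the source window shows a piece of the future of $X$, separated from the present by a gap $h=\epsilon-r$. They estimate the sums in this example and ask which other processes can be treated, mentioning compound Poisson processes in particular.

The example suggests an extremal question: \emph{which L\'evy process receives the least information from its own lagged copy?} For Brownian motion the rate is $1/(2h)$, a value familiar from models of insider trading \cite{pk}. When the laws of $X$ have densities with finite entropy and variance, the rate is the derivative of differential entropy. In that case the monotonicity theorem of Artstein, Ball, Barthe, and Naor \cite{abbn} already shows that it is at least $1/(2h)$; see \cite{ffh} for related entropy bounds for L\'evy processes.

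TE, however, is defined for every law, and the laws of a L\'evy process can be discrete or singular continuous. The monotonicity theorem does not cover either case. For discrete laws on torsion-free groups, Tao \cite{tao} conjectured that it holds up to an error which vanishes as the entropy grows, and he proved the case of two summands. Gavalakis \cite{gav} verified the conjecture for log-concave laws on $\mathbb{Z}$.

We treat all L\'evy processes in $\R^d$. In Section \ref{limit_sec} we show that the rate always exists and decide when it is finite (Theorem \ref{limit}). The new ingredient is a structure theorem: if $U,U'$ are independent copies and $I(U;U+U')<\infty$, then $U$ has a density of finite entropy on countably many translates of a subspace. In Section \ref{bound_sec} we prove our main result, Theorem \ref{main}. It bounds the rate below by $m/(2h)$, where $m$ is the number of dimensions in which $X$ is not compound Poisson, with equality only for Brownian motion with drift.

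In Section \ref{cpp_sec} we turn to compound Poisson processes, for which $m=0$. Theorem \ref{cpp} shows that the Brownian bound reappears, with an explicit error, once many jumps are expected in the gap. The error does not depend on the jump law. The idea is that a small rate forces the law of $X_h$ to be nearly invariant under one of the jumps, and Gaussian noise can be added along that jump at little cost. We close with some open problems.

\section{Discrete time transfer entropy of a lagged L\'evy process}

Throughout, $X$ is a L\'evy process in $\R^d$ with $X_0=0$, L\'evy measure $\nu$, and Gaussian part $\sigma B$, where $\sigma$ is a matrix and $B$ is a standard Brownian motion. We write $\mu_t$ for the law of $X_t$ and $X'$ for an independent copy of $X$. Logarithms are natural. We use the standard facts that mutual information $I$ and the divergence $KL$ obey data processing and are lower semicontinuous under weak convergence.

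Fix $s>0$, $0<r<\epsilon$, and $\max(r,s)<t_0<T$. Put $Y_t=X_{t+\epsilon}$ and $h=\epsilon-r$. With $k=\lfloor s/\Delta t\rfloor$ and $l=\lfloor r/\Delta t\rfloor$, the sums studied in \cite{ce} are
\[
S_{\Delta t}=\sum_{n=\lfloor t_0/\Delta t\rfloor+1}^{\lfloor T/\Delta t\rfloor}
I\left(X_{n\Delta t};\,(Y_{j\Delta t})_{j=n-l-1}^{n-1}\;\middle|\;(X_{j\Delta t})_{j=n-k-1}^{n-1}\right).
\]

\begin{definition}
The \emph{lagged TE rate} of $X$ at gap $h$ is
\begin{equation}\label{rate}
\TE(h)=\lim_{\Delta t\downarrow0}\frac{S_{\Delta t}}{T-t_0}\in[0,\infty].
\end{equation}
\end{definition}

We will prove directly that this limit exists and depends only on $X$ and $h$. The path measures and consistency conditions of \cite{ce} are not used. A deterministic drift has no effect on (\ref{rate}), and we remove it when convenient.

\begin{Notation}
For independent random vectors $U$ and $W$, let $K(U;W)=I(U;U+W)$. For $x\in\R^d$, let
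\[
D_x(W)=KL\big(\mathrm{law}(W+x)\,\big\|\,\mathrm{law}(W)\big).
\]
\end{Notation}

If $U,U',W$ are independent, then the chain rule and data processing give, as in \cite{kv},
\begin{equation}\label{chain}
K(U+U';W)=K(U;W)+K(U';W+U),\qquad K(U';W+U)\leq K(U';W).
\end{equation}
In particular, $K$ is subadditive in its first argument.

\begin{Observation}\label{reduction}
Let $\Delta t<h$ and $h'=\epsilon-l\Delta t$, so that $h\leq h'<h+\Delta t$. In the $n$-th summand of $S_{\Delta t}$, the earliest source sample is $X_{(n-1)\Delta t+h'}$. By independence of increments, the later source samples and the earlier destination samples can be discarded. Hence every summand equals
\[
I(X_{\Delta t};X_{h'})=K(X'_{\Delta t};X_{h'-\Delta t}).
\]
\end{Observation}

\section{Fisher information and entropy production}

We need Fisher information for laws which may have no density. Let $e$ be a $d\times n$ matrix with columns $e_i$. For a bounded function $\varphi:\R^d\to\R^n$ with bounded continuous gradient, put $\dv_e\varphi=\sum_i\langle e_i,\nabla\varphi_i\rangle$, and define
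\[
J_e(W)=\sup_\varphi\E\left[2\dv_e\varphi(W)-|\varphi(W)|^2\right].
\]
If this is finite, the Riesz representation theorem provides a \emph{score} $\rho$ with $\E\dv_e\varphi(W)=\E\langle\rho(W),\varphi(W)\rangle$ for all $\varphi$. Then $\E\rho(W)=0$ and $J_e(W)=\E|\rho(W)|^2$.

\begin{Observation}\label{fisher}
The following properties hold.
\begin{itemize}
\item[1.] $J_e$ is weakly lower semicontinuous, $J_e=\sum_iJ_{e_i}$, and $J_e(cW)=c^{-2}J_e(W)$.
\item[2.] If $U$ is independent of $W$ and $W$ has score $\rho$, then $W+U$ has score $\E[\rho(W)\mid W+U]$. Thus $J_e(W+U)\leq J_e(W)$.
\item[3.] If $Z$ is a standard Brownian motion in $\R^n$ independent of $W$, then $W+eZ_v$ has score $\E[Z_v/v\mid W+eZ_v]$. Thus $vJ_e(W+eZ_v)\leq n$, and $vJ_e(eZ_v)=\operatorname{rank}e$.
\item[4.] Among pairs $(G,W)$ in which $G$ has a fixed Gaussian law, the quantity $\E|\E[G\mid W]|^2$ is continuous in the total variation of the joint law.
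\end{itemize}
The first three follow from the definitions and Gaussian integration by parts. For the fourth, conditional expectation contracts $L_2$, so we may replace $G$ by a bounded function $\tilde G$ of it. Then $\E|\tilde G-\E[\tilde G\mid W]|^2$ is the infimum of $\E|\tilde G-\psi(W)|^2$ over a uniformly bounded class of functions $\psi$, and so it is Lipschitz in total variation.
\end{Observation}

\begin{definition}
The \emph{entropy production} of $X$ at $W$ is
\[
\mathcal{E}(W)=\frac12J_\sigma(W)+\int D_x(W)\,\nu(dx).
\]
We put $\Phi(t)=\mathcal{E}(X_t)$ and call $h_c=\inf\{t>0:\Phi(t)<\infty\}\in[0,\infty]$ the \emph{critical gap}.
\end{definition}

Adding an independent vector to $W$ does not increase $\mathcal{E}(W)$, and $\mathcal{E}$ is weakly lower semicontinuous by Fatou's lemma. Therefore $\Phi$ is nonincreasing and right-continuous.

The next lemma is a form of de Bruijn's identity. Formulas of this kind are familiar from the enlargement of filtrations (\cite{az,pk}). We give a proof because we need it with no regularity assumptions.

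\begin{lemma}\label{production}
If $W$ is independent of $X$ and $\delta>0$, then
\begin{equation}\label{sandwich}
\delta\,\mathcal{E}(W+X_\delta)\leq K(X_\delta;W)\leq\delta\,\mathcal{E}(W).
\end{equation}
If also $\mathcal{E}(W)<\infty$, then $K(X_\delta;W)=\int_0^\delta\mathcal{E}(W+X_u)\,du$.
\end{lemma}

\begin{proof}
For $\kappa>0$, let $\nu_\kappa$ be the restriction of $\nu$ to $\{|x|>\kappa\}$ and let $\lambda_\kappa$ be its mass. Put $\eta=\delta/n$ with $n$ large.

We begin with the upper bound. Let $U_1,\dots,U_n$ be independent, each with law $\eta\nu_\kappa$ away from $0$ and with its remaining mass at $0$. Mutual information is at most the average divergence of the conditional laws from any fixed law, so
\[
K(U_j;W)\leq\eta\int D_x(W)\,\nu(dx).
\]
Up to centering constants, $X_\delta$ is the weak limit of $\sigma B_\delta+\sum_jU_j$ as $n\to\infty$ and then $\kappa\downarrow0$. By subadditivity and lower semicontinuity, it remains to prove
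\[
K(eG;W)\leq\frac\delta2J_e(W)
\]
for a single vector $e\neq0$ and $G\sim N(0,\delta)$.

By lower semicontinuity and Observation \ref{fisher}, we may first add a small independent Gaussian along $e$ to $W$. Conditioning on the line $W+\R e$, we may then suppose that $d=1$, $e=1$, and $W$ has a smooth positive density $p$. The Gaussian logarithmic Sobolev inequality \cite{gross} states that, for $Q=N(0,\delta)$,
\[
KL(P\|Q)\leq\frac\delta2\,\E_P\left|\left(\log\frac{dP}{dQ}\right)'\right|^2.
\]
Given $W+G=y$, the law of $G$ has density proportional to $p(y-\cdot)$ with respect to $Q$. Averaging the inequality over $y$ gives $I(G;W+G)\leq\frac\delta2\E(p'/p)^2(W)$, as required.

For the lower bound, put $S=W+X_\delta$ and cut $[0,\delta]$ into $n$ equal pieces. Let $\beta_j$ be the increment of $B$ on the $j$-th piece, and let $\pi_j$ be the list of jumps larger than $\kappa$ on that piece. These $2n$ objects are independent, and they affect $S$ only through $X_\delta$. Hence
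\[
K(X_\delta;W)\geq nI(\beta_1;S)+nI(\pi_1;S).
\]
The variational formula for $KL$, applied conditionally on $S$, and Gaussian integration by parts give
\[
I(\beta_1;S)\geq\sup_\varphi\E\left[\langle\beta_1,\varphi(S)\rangle-\frac\eta2|\varphi(S)|^2\right]=\frac\eta2J_\sigma(S).
\]
Let $S^{(n)}$ be $S$ minus the jumps in $\pi_1$. It is independent of $\pi_1$ and tends to $S$ in probability. Keeping only the event that $\pi_1$ contains exactly one jump, we get
\[
I(\pi_1;S)\geq\eta\exp(-\eta\lambda_\kappa)\int KL\big(\mathrm{law}(S^{(n)}+x)\,\big\|\,\mathrm{law}(S)\big)\,\nu_\kappa(dx).
\]
Let $n\to\infty$, using lower semicontinuity and Fatou's lemma, and then let $\kappa\downarrow0$. This proves (\ref{sandwich}).

Finally, (\ref{chain}) and (\ref{sandwich}) place $K(X_\delta;W)$ between the lower and upper Riemann sums of the monotone function $u\mapsto\mathcal{E}(W+X_u)$, which is bounded when $\mathcal{E}(W)<\infty$.
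\end{proof}

\section{Obtaining the rate as a limit of discrete time TE}\label{limit_sec}

We first describe the laws for which $K(U;U')$ can be finite, and then deduce the existence of the rate.

\begin{definition}
Let $V$ be a subspace of $\R^d$. A probability measure $\mu$ has \emph{finite entropy along $V$} if it is carried by countably many translates of $V$, has a density $f$ with respect to the sum of the Lebesgue measures on these translates, and satisfies $\log f\in L_1(\mu)$. Its entropy is then $-\int\log f\,d\mu$.
\end{definition}

This is Shannon entropy when $V=\{0\}$ and differential entropy when $V=\R^d$. The proof below borrows the difference set argument behind the Weil--Mackey converse to the existence of Haar measure \cite{mackey}.

\begin{lemma}\label{structure}
Let $U,U'$ be independent with common law $\mu$ on $\R^d$, and suppose $K(U;U')<\infty$. Put
\[
\omega(z)=\sup_A|\mu(A+z)-\mu(A)|,\qquad V=\Big\{z:\lim_{t\to0}\omega(tz)=0\Big\}.
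\]
Then $V$ is a subspace, $\omega(z)\to0$ as $z\to0$ in $V$, and $\omega(z)>1/2$ for all sufficiently small $z\notin V$. Moreover, $\mu$ has finite entropy along $V$.
\end{lemma}

\begin{proof}
The function $\omega$ is even, subadditive, and lower semicontinuous. Subadditivity gives the first two assertions.

Since $K(U;U')<\infty$, the law of $x+U'$ has a density $p(x,\cdot)$ with respect to $\mu*\mu$ for $\mu$-almost every $x$, with $p$ jointly measurable. The map $x\mapsto p(x,\cdot)$ is measurable into the separable space $L_1(\mu*\mu)$. By Lusin's theorem, for any $\alpha\in(3/4,1)$ it is uniformly continuous on a compact set $C$ with $\mu(C)>\alpha$. Thus $\omega(z)\to0$ as $z\to0$ in $C-C$.

If $\omega(z)\leq1/2$, then $\mu(C+z)>1/4$, so $C+z$ meets $C$ and $z\in C-C$. Consequently,
\begin{equation}\label{gap}
\omega(z)\to0\quad\text{as }z\to0\text{ within }\{\omega\leq1/2\}.
\end{equation}
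Choose $c>0$ such that $|z|\leq c$ and $\omega(z)\leq1/2$ imply $\omega(z)\leq1/4$. By subadditivity and induction on the positive integer $n$,
\begin{equation}\label{multiples}
\omega(z)\leq1/2\ \text{ and }\ n|z|\leq c\quad\Longrightarrow\quad\omega(nz)\leq1/4.
\end{equation}

Suppose that $z_i\to0$, $z_i\notin V$, and $\omega(z_i)\leq1/2$. Let $y_i\neq0$ be the projection of $z_i$ onto $V^\perp$. By (\ref{gap}) and continuity along $V$, we have $\omega(y_i)\to0$. Pass to a subsequence along which $y_i/|y_i|$ tends to a unit vector $y\in V^\perp$. For $0<t\leq c$, the points $\lfloor t/|y_i|\rfloor y_i$ tend to $ty$, so (\ref{multiples}) and lower semicontinuity give $\omega(ty)\leq1/4$. Now (\ref{gap}) gives $y\in V$, a contradiction. This proves the third assertion.

It follows that sufficiently close points of $C$ differ by an element of $V$. Hence finitely many translates of $V$ cover $C$, and letting $\alpha\uparrow1$ shows that countably many carry $\mu$. Also, $\mu$ is the total variation limit of its convolutions with small Gaussians on $V$, so it has a density $f$ on these translates. Then $\mu*\mu$ has a density $g$ of the same kind.

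The information density of the pair $(U,U+U')$ is $\log f(U')-\log g(U+U')$. It is integrable because the mutual information is finite. By symmetry, $\log f(U)-\log g(U+U')$ is integrable too, and therefore so is $\log f(U)-\log f(U')$. Since $U$ and $U'$ are independent, Fubini's theorem gives $\log f\in L_1(\mu)$.
\end{proof}

\begin{definition}
The \emph{active subspace} $V_X$ is the smallest subspace $V$ which contains the range of $\sigma$ and satisfies $\nu(\R^d\setminus V)<\infty$. When $\mu_t$ has finite entropy along $V_X$, we denote this entropy by $H(t)$.
\end{definition}

A smallest such subspace exists because both conditions are preserved by finite intersections. The image of $X$ in $\R^d/V_X$ is compound Poisson with drift, where intensity zero is allowed. In particular, $V_X=\{0\}$ exactly when $X$ is itself of this kind.

\begin{theorem}\label{limit}
Let $X$ be a L\'evy process in $\R^d$.
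\begin{itemize}
\item[1.] The interval $(h_c,\infty)$ is the interior of the set of $t>0$ for which $\mu_t$ has finite entropy along $V_X$. On this interval $H$ is continuously differentiable and $H'=\Phi$.
\item[2.] The limit (\ref{rate}) exists for every $h>0$. It is infinite if $h\leq h_c$, and for $h>h_c$ it is
\[
\TE(h)=H'(h)=\frac12J_\sigma(X_h)+\int D_x(X_h)\,\nu(dx)<\infty.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textit{(Proof of 1.)} Let $t>h_c$. By (\ref{sandwich}), $K(X'_t;X_t)\leq t\Phi(t)<\infty$, so Lemma \ref{structure} applies to $\mu_t$. We claim that the subspace $V$ it provides is $V_X$. Clearly $V$ contains the range of $\sigma$. Pinsker's inequality gives $D_x(X_t)\geq2\omega(x)^2>1/2$ for small $x\notin V$, so $\Phi(t)<\infty$ forces $\nu(\R^d\setminus V)<\infty$. Thus $V_X\subset V$. With positive probability there is no jump outside $V_X$ before time $t$, and then $X_t$ lies in one fixed translate of $V_X$. Since $\mu_t$ has a density on translates of $V$, this forces $V_X=V$.

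Conversely, suppose that $a<b$ and that $\mu_a,\mu_b$ have finite entropy along $V_X$, with densities $f_a,f_b$. Then
\begin{equation}\label{difference}
K(X_b-X_a;X_a)=\E\log\frac{f_a(X_a)}{f_b(X_b)}=H(b)-H(a)<\infty,
\end{equation}
so $\Phi(b)<\infty$ by (\ref{sandwich}). For an interior point $t$ of the set in question, take $a<b<t$ to conclude that $t>h_c$.

By (\ref{difference}) and Lemma \ref{production}, it remains to show that $\Phi$ is continuous on $(a,\infty)$ for each $a>h_c$. Remove a drift so that $X$ stays in $V_X$ until its first jump outside $V_X$. Let $\omega$ be the function of Lemma \ref{structure} for $\mu_a$. For $t\geq a$, the total variation distance from $\mu_t$ to $\mu_{t+u}$ is at most $\E\omega(X_u)$, which tends to $0$ with $u$. So $\mu_t$ is continuous in total variation on $[a,\infty)$.

For $t>a+\delta$, the law of $(B_\delta,X_t)$ is then also continuous in total variation. Parts 3 and 4 of Observation \ref{fisher} show that $J_\sigma(X_t)$ is continuous. For the jump term we use the identity
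\[
KL(P\|Q)=\int_1^\infty\left(\frac{(P-\gamma Q)^+(\R^d)}{\gamma}+\frac{(Q-\gamma P)^+(\R^d)}{\gamma^2}\right)d\gamma
\]
(see \cite{sv}), which follows by integrating pointwise in the densities. Take $P=\mathrm{law}(X_t+x)$ and $Q=\mu_t$. The integrand is continuous in $t$, and by data processing it is at most its value at $t=a$. Since $\Phi(a)<\infty$, dominated convergence in $(\gamma,x)$ finishes the proof.

\textit{(Proof of 2.)} The number of summands in $S_{\Delta t}$ is $(T-t_0)/\Delta t+O(1)$. By Observation \ref{reduction} and (\ref{sandwich}), each lies between $\Delta t\,\Phi(h')$ and $\Delta t\,\Phi(h'-\Delta t)$. If $h>h_c$, continuity gives the result. If $h\leq h_c$, choose $u\in(0,\Delta t)$ with $h'-\Delta t+u<h$. By (\ref{chain}) and (\ref{sandwich}), each summand is at least $u\,\Phi(h'-\Delta t+u)=\infty$.
\end{proof}

\begin{corollary}\label{finite}
If $d=1$ and $\mu_h$ has a singular continuous part, then $\TE(h)=\infty$. If $X$ is compound Poisson in $\R^d$ with positive intensity, then $\TE(h)$ is finite for one $h$, or equivalently for all $h$, if and only if the jump law is discrete with finite Shannon entropy.
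\end{corollary}

\begin{proof}
The first statement is immediate. For the second, let $N_t$ count the jumps. The law $\mu_t$ is discrete if and only if the jump law is. In that case, writing $H_J$ for the entropy of the jump law and $\lambda$ for the intensity, we have
\[
\mathbb{P}(N_t=1)H_J\leq H(X_t)\leq H(N_t)+\lambda tH_J.\qedhere
\]
\end{proof}

\begin{Example}\label{examples}
For the Poisson process of \cite{ce}, with $N$ Poisson of mean $\lambda h$,
\[
\TE(h)=\lambda\,\E\log\frac{N+1}{\lambda h}.
\]
By Jensen's inequality, $h\TE(h)\leq\lambda h\log(1+1/(\lambda h))$, which tends to $0$ with $h$. For a nondegenerate strictly $\alpha$-stable process on $\R$, scaling gives $H(t)=H(1)+\alpha^{-1}\log t$, and so $\TE(h)=1/(\alpha h)$.
\end{Example}

\begin{Example}
The critical gap can be positive and finite. The construction is in the spirit of the examples of Rubin and Tucker, whose laws change type with time (see Section 27 of \cite{sato}). Let $X_t=\sum_{n\geq1}u_n2^{-n}N^n_t$, where the $N^n$ are independent Poisson processes of intensity one and $u_n\in[1,2]$.

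Conditioning on $N^1_t,\dots,N^n_t$ gives $H(\lfloor2^nX_t\rfloor)\leq nH(N^1_t)+O(1)$. Finite differential entropy would give $H(\lfloor2^nX_t\rfloor)\geq n\log2+H(t)$. These are incompatible for small $t$, so $h_c>0$.

Now draw the $u_n$ independently and uniformly. For a sufficiently large $t$, the mean of $\exp(-2t(1-\cos\xi u_n))$ is at most $1/4$ whenever $|\xi|\geq2\pi$. Hence the mean of $|\widehat{\mu_t}(\xi)|^2$ is $O((1+|\xi|)^{-2})$. For almost every choice of $(u_n)$, this $\mu_t$ and all later laws have square integrable densities and finite means. They therefore have finite entropy, and $h_c<\infty$.
\end{Example}

\begin{remark}
The conclusion of \cite{ce} proposes a second definition, using path segments over a partition. There a piece of length $\delta$ contributes $K(X'_\delta;X_h)$. By (\ref{sandwich}) and right-continuity, the resulting rate is $\Phi(h)$. It thus agrees with $\TE(h)$ whenever $h\neq h_c$.
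\end{remark}

\section{The Brownian lower bound}\label{bound_sec}

We prove two lemmas and then the main theorem. Without the term $N$, the first lemma is the monotonicity of Fisher information from \cite{abbn}. We follow the variance drop proof (\cite{courtade,dks,mb}) and keep a remainder.

\begin{lemma}\label{drop}
Let $L$ be a L\'evy process, $a<b\leq2a$, and $J_e(L_a)<\infty$. Let $\rho$ be the score of $L_b$, let $\xi_1,\dots,\xi_4$ be independent copies of $L_{b/2}$, and put
\[
N=\frac14\E\left|\rho(\xi_1+\xi_3)-\rho(\xi_2+\xi_3)-\rho(\xi_1+\xi_4)+\rho(\xi_2+\xi_4)\right|^2.
\]
Then $aJ_e(L_a)\geq bJ_e(L_b)+(b-a)N$.
\end{lemma}

\begin{proof}
Write $J_t=J_e(L_t)$, $f=\rho(L_b)$, and $\psi(t)=\E|\E[f\mid L_t]|^2$ for $0\leq t\leq b$. Let $P,Q,R$ be the increments of $L$ over consecutive intervals of lengths $t,u,u$, starting at $0$. By independence and stationarity,
\begin{align*}
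&\psi(t+2u)-2\psi(t+u)+\psi(t)\\
&\qquad=\E\big|\E[f\mid P,Q,R]-\E[f\mid P,Q]-\E[f\mid P,R]+\E[f\mid P]\big|^2\geq0.
\end{align*}
Since $\psi$ is bounded, it is convex. Also $\psi(b)=J_b$, and expanding the square in $N$ gives $N=\psi(b)-2\psi(b/2)$. Convexity on $[b/2,b]$ now yields
\[
b\psi(a)\leq aJ_b-(b-a)N.
\]
Let $\rho_a$ be the score of $L_a$. Observation \ref{fisher} gives $J_b=\E\langle\rho_a(L_a),f\rangle$, so $J_b^2\leq J_a\psi(a)$ by the Cauchy--Schwarz inequality. Therefore $bJ_b^2+(b-a)NJ_a\leq aJ_aJ_b$. Use $J_a\geq J_b$ and divide by $J_b$. If $J_b=0$, then $N=0$ and there is nothing to prove.
\end{proof}

Let $e$ be a $d\times m$ matrix of rank $m$, and let $Z$ be a standard Brownian motion in $\R^m$ independent of $X$. Put $j(t,v)=J_e(X_t+eZ_v)$. For fixed $h$ and $1<\theta\leq2$, define
\[
g_\theta(u)=\frac{j(h,u)-\theta j(\theta h,\theta u)}{\theta-1},\qquad g(u)=\liminf_{n\to\infty}g_{1+1/n}(u).
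\]
Apply Lemma \ref{drop} to $L_t=X_t+eZ_{ut/h}$ with $a=h$ and $b=\theta h$. Writing $N_\theta(u)$ for the remainder, we obtain
\begin{equation}\label{deficit}
g_\theta(u)\geq N_\theta(u)\geq0.
\end{equation}

\begin{lemma}\label{comparison}
Let $\overline\Phi$ be the function $\Phi$ for the image of $X$ in $\R^d/\operatorname{range}(e)$. For all $h,v>0$,
\begin{equation}\label{key}
2h\Phi(h)\geq m-v\,j(h,v)+2h\overline\Phi(h)+\int_v^\infty g(u)\,du.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\Phi(h)<\infty$. Fix $\theta\in(1,2]$ and put $F(u)=K(X_{\theta h}-X_h;X_h+eZ_u)$. Removing the noise $eZ_u$ can only increase $F(u)$, and passing to the quotient can only decrease it. Thus (\ref{sandwich}) gives
\begin{equation}\label{Fbounds}
(\theta-1)h\,\overline\Phi(\theta h)\leq F(u)\leq(\theta-1)h\,\Phi(h).
\end{equation}

Let $w>v$. We can pass from $X_h+eZ_{\theta v}$ to $X_{\theta h}+eZ_{\theta w}$ by adding the two independent increments in either order. By (\ref{chain}), and by Lemma \ref{production} for the process $eZ$,
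\[
2F(\theta v)+\int_{\theta v}^{\theta w}j(\theta h,u)\,du=\int_{\theta v}^{\theta w}j(h,u)\,du+2F(\theta w).
\]
All terms are finite. The integral on the left equals $\int_v^w\big(j(h,u)-(\theta-1)g_\theta(u)\big)\,du$, so
\[
2F(\theta v)=2F(\theta w)+\int_w^{\theta w}j(h,u)\,du-\int_v^{\theta v}j(h,u)\,du+(\theta-1)\int_v^wg_\theta(u)\,du.
\]
By Observation \ref{fisher}, $u\,j(h,u)=J_e(X_h/\sqrt u+eZ_1)$ is at most $m$ and tends to $m$ as $u\to\infty$. Also, $j(h,\cdot)$ is nonincreasing. Letting $w\to\infty$ and using (\ref{Fbounds}), we find
\[
2h\Phi(h)\geq2h\overline\Phi(\theta h)+m\frac{\log\theta}{\theta-1}-v\,j(h,v)+\int_v^\infty g_\theta(u)\,du.
\]
Take $\theta=1+1/n$ and apply Fatou's lemma and the right-continuity of $\overline\Phi$.
\end{proof}

\begin{theorem}\label{main}
Let $X$ be a L\'evy process in $\R^d$ and let $m=\dim V_X$. Then
\[
\TE(h)\geq\frac{m}{2h}\qquad\text{for every }h>0.
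\]
If equality holds for one $h$, then $\nu=0$; if $\nu=0$, then equality holds for all $h$.

In particular, among real L\'evy processes which are not compound Poisson with drift, the minimum of $\TE(h)$ is $1/(2h)$, and the minimizers are exactly the Brownian motions with drift.
\end{theorem}

\begin{proof}
By Theorem \ref{limit} we may assume $h>h_c$, so that $\TE(h)=\Phi(h)$. No probability measure is invariant under a nonzero translation, so $D_x>0$ for $x\neq0$. This settles the case $m=0$.

Let $m\geq1$, and let the columns of $e$ be an orthonormal basis of $V_X$. The proof of Theorem \ref{limit} shows that $\mu_h$ is continuous in total variation under translations in $V_X$. Hence the law of $(Z_1,X_h+\sqrt v\,eZ_1)$ tends in total variation to that of the independent pair $(Z_1,X_h)$ as $v\downarrow0$. By Observation \ref{fisher},
\[
v\,j(h,v)=\E\left|\E\left[Z_1\mid X_h+\sqrt v\,eZ_1\right]\right|^2\longrightarrow0.
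\]
Lemma \ref{comparison} now gives
\begin{equation}\label{refined}
2h\TE(h)\geq m+2h\overline\Phi(h)+\int_0^\infty g(u)\,du\geq m.
\end{equation}
If $\nu=0$, then $2h\Phi(h)=\operatorname{rank}\sigma=m$ for all $h$.

Suppose conversely that $2h\TE(h)=m$. By (\ref{refined}), $\overline\Phi(h)=0$, so $X$ has no jumps outside $V_X$. After removing a drift, we may assume that $V_X=\R^d$ and that $e$ is the identity. By (\ref{refined}) again, $g(u)=0$ for some $u>0$. Then (\ref{deficit}) gives $\liminf_nN_{1+1/n}(u)=0$.

For $\theta\geq1$, the vector $X_{\theta h}+Z_{\theta u}$ has a smooth positive density $q_\theta$ and score $\rho_\theta=-\nabla\log q_\theta$. Since $\mu_{\theta h}\to\mu_h$ weakly, we have $\rho_\theta\to\rho_1$ locally uniformly as $\theta\downarrow1$. The variables $\xi_i$ in the definition of $N_\theta(u)$ converge in law to copies of $X_{h/2}+Z_{u/2}$, which has a positive density. By Skorokhod's representation, Fatou's lemma, and continuity,
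\[
\rho_1(y+z)-\rho_1(y'+z)-\rho_1(y+z')+\rho_1(y'+z')=0
\]
for all $y,y',z,z'\in\R^d$. Thus $\rho_1$ is affine and $X_h+Z_u$ is Gaussian. Uniqueness in the L\'evy--Khintchine formula gives $\nu=0$.
\end{proof}

\section{Application: compound Poisson processes}\label{cpp_sec}

Theorem \ref{main} gives no positive bound for a compound Poisson process, and Example \ref{examples} shows that $h\TE(h)$ can be small when few jumps fall in the gap. Lemma \ref{comparison} still applies, but we can no longer let $v\downarrow0$. As in \cite{gav,tao}, we compare a discrete law with a continuous one. Here a single almost invariant translation tells us how much to smooth, and in which direction.

\begin{lemma}\label{period}
Suppose $x\neq0$ and $D_x(W)\leq\eta$. Let $Z$ be a standard real Brownian motion independent of $W$. Then
\[
J_x(W+xZ_v)\leq4\eta+12\exp(1-12v)\qquad\text{for }v\geq1/12.
\]
\end{lemma}

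\begin{proof}
Both $D_x(W)$ and $J_x(W+xZ_v)$ are averages of their conditional versions given the line $W+\R x$. The bound is affine in $\eta$, so we may assume $d=1$ and $x=1$.

Let $q$ be the density of $W+Z_v$, and put $f=\sqrt q$, $\ell=\log q$, and $j(v)=J_1(W+Z_v)=4\int(f')^2$. Each ratio $q^{(n)}/q$ is a conditional expectation of a polynomial in $Z_v$. It therefore has all moments under $q$, locally uniformly in $v>0$. This justifies the differentiation and integrations by parts below.

The heat equation gives the standard identity $j'(v)=-\int q(\ell'')^2$ (see \cite{mckean}). We also have $f''=f\cdot(\ell''/2+(\ell')^2/4)$ and $\int q\ell''(\ell')^2=-\frac13\int q(\ell')^4$. Hence
\[
\int(f'')^2=\frac14\int q(\ell'')^2-\frac1{48}\int q(\ell')^4\leq-\frac14j'(v).
\]
The squared $L_2$ distance between the square roots of two densities is at most their $KL$ divergence, so
\[
\int\big(f(y-1)-f(y)\big)^2dy\leq D_1(W+Z_v)\leq\eta.
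\]
Plancherel's theorem and the inequality $\xi^2\leq2-2\cos\xi+\xi^4/12$ now give
\[
\frac{j(v)}4\leq\eta+\frac1{12}\int(f'')^2\leq\eta-\frac{j'(v)}{48}.
\]
Thus $\exp(12v)(j(v)-4\eta)$ is nonincreasing. Since $j(1/12)\leq12$, the lemma follows.
\end{proof}

\begin{Notation}
For a compound Poisson process and $m\geq1$, let $\lambda_m$ be the infimum of $\nu(\R^d\setminus U)$ over all sets $U$ spanned over $\mathbb{Q}$ by at most $m-1$ vectors. In particular, $\lambda_1$ is the intensity $\lambda$.
\end{Notation}

\begin{theorem}\label{cpp}
Let $X$ be a compound Poisson process in $\R^d$, possibly with drift. If $m\geq1$ and $\Lambda=h\lambda_m/m\geq1$, then
\[
\TE(h)\geq\frac m{2h}\left(1-\frac{\log(17\Lambda)}{3\Lambda}\right).
\]
In particular, whenever $\lambda h\geq1$ this holds with $m=1$ and $\Lambda=\lambda h$, for every jump law.
\end{theorem}

\begin{proof}
Remove the drift. We may assume $\TE(h)<m/(2h)$. Then $\TE(h)=\Phi(h)$, and $\nu$ is discrete by Corollary \ref{finite}. Put $\eta=1/(2\Lambda)$.

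We choose atoms $x_1,\dots,x_m$ of $\nu$ in turn. The atoms outside the rational span of $x_1,\dots,x_{i-1}$ have total mass at least $\lambda_m$. Since $\int D_x(X_h)\,\nu(dx)=\Phi(h)$, one of them, say $x_i$, satisfies
\[
D_{x_i}(X_h)\leq\frac{\Phi(h)}{\lambda_m}<\eta.
\]

The $x_i$ are independent over $\mathbb{Q}$. There is therefore a $\mathbb{Q}$-linear map $\pi$, from the countable rational span of the atoms to $\R^m$, which sends $x_i$ to the $i$-th standard basis vector $e_i$. The process $\pi X$ is compound Poisson, and data processing gives $D_{\pi x}(\pi X_h)\leq D_x(X_h)$ for every atom $x$. So its entropy production at time $h$ is at most $\Phi(h)$, and $D_{e_i}(\pi X_h)\leq\eta$ for each $i$.

Apply Lemma \ref{comparison} to $\pi X$, with $e$ the identity and $12v=1+\log(3/\eta)$. By Observation \ref{fisher}, $J_{e_i}$ does not decrease when we remove the noise in the other coordinates. Lemma \ref{period} therefore gives $j(h,v)\leq8m\eta$, and
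\[
2h\Phi(h)\geq m-8m\eta v=m\left(1-\frac{1+\log(6\Lambda)}{3\Lambda}\right).
\]
Since $1+\log6<\log17$, the proof is complete.
\end{proof}

The leading constant is best possible for every $m$, as the following consequence shows.

\begin{corollary}
If the jump law of a compound Poisson process has finite support, of rank $m\geq1$ over $\mathbb{Q}$, then $2h\TE(h)\to m$ as $h\to\infty$.
\end{corollary}

\begin{proof}
Here $\lambda_m>0$. By Theorem \ref{cpp}, $\liminf 2h\TE(h)\geq m$, and the negative part of $\TE(t)-m/(2t)$ is integrable at infinity. The jumps generate a group isomorphic to $\mathbb{Z}^m$, in which the coordinates of $X_t$ have variance $O(t)$. Hence $H(t)\leq\frac m2\log t+O(1)$. Since $H'=\TE$, it follows that $H(t)-\frac m2\log t$ converges. As $\TE$ is nonincreasing, for each $\theta>1$ we have
\[
(1-1/\theta)\,h\TE(h)\leq H(h)-H(h/\theta)\longrightarrow\frac m2\log\theta.
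\]
Now let $\theta\downarrow1$.
\end{proof}

For example, jumps of sizes $1$ and $2$ give $\TE(h)\sim1/(2h)$, while jumps of sizes $1$ and $\sqrt2$ give $\TE(h)\sim1/h$. Because Theorem \ref{cpp} is uniform in the jump law, it also gives the compound Poisson case of the conjecture in \cite{tao}.

\begin{corollary}
For every $n\geq1$ and $\alpha>0$ there is a constant $H_0$ with the following property. If $U_1,U_2,\dots$ are independent copies of a discrete compound Poisson vector with $H_0\leq H(U_1)<\infty$, then
\[
H(U_1+\dots+U_{n+1})\geq H(U_1+\dots+U_n)+\frac12\log\frac{n+1}n-\alpha.
\]
\end{corollary}

\begin{proof}
Write $U_1+\dots+U_i=X_i$ for a compound Poisson process $X$ of intensity $\lambda$. The proof of Corollary \ref{finite} shows that $h_c=0$, so
\[
H(n+1)-H(n)=\int_n^{n+1}\TE(h)\,dh=I(X_1;X_{n+1}).
\]
Theorem \ref{cpp} gives the result when $\lambda$ exceeds some $\lambda_*=\lambda_*(\alpha)$. Otherwise, condition on whether $X$ jumps during $[1,n+1]$. This changes the mutual information by at most $\log2$, and if there is no jump then $X_{n+1}=X_1$. Thus
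\[
I(X_1;X_{n+1})\geq\exp(-n\lambda_*)H_0-\log2,
\]
which suffices when $H_0$ is large.
\end{proof}

\section{Conclusion}

Theorem \ref{main} solves the extremal problem for real L\'evy processes outside the compound Poisson class. Inside that class, Theorem \ref{cpp} determines the minimum only to leading order as $\lambda h\to\infty$. We do not know whether any error term is needed for large $\lambda h$.

\begin{Question}
Is there an absolute constant $\Lambda_0$ such that $\TE(h)\geq1/(2h)$ for every compound Poisson process with $\lambda h\geq\Lambda_0$? For a given value of $\lambda h$, which jump law minimizes $h\TE(h)$?
\end{Question}

Our treatment of equality is qualitative, although (\ref{refined}) contains an explicit remainder.

\begin{Question}
Suppose that $X$ is real, is not compound Poisson with drift, and satisfies $2h\TE(h)\leq1+\alpha$. How close must $X_h$ be to a Gaussian, in terms of $\alpha$ alone?
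\end{Question}

Finally, \cite{ce} suggests delaying each jump by an independent random time. Observation \ref{reduction} fails in that model, since the whole of both history windows can then carry information.

\begin{Question}
For a fixed law of the random delay and fixed windows, which jump processes minimize the TE rate, subject to a given intensity?
\end{Question}

\end{document}
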